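# Tracing Many Colluders with Few Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Hoover, and Schoenbach turn any undetectable, adaptively robust zero-bit watermark for a language model into a multi-user watermark. To withstand $c$ colluders, their reduction uses more than $c^2$ zero-bit keys, and each detection tries all of them. We ask how many keys such a reduction needs.

The answer is $c^{2/3}$, up to polylogarithmic factors. Under the same assumptions, we construct a scheme with $\tilde O(c^{2/3})$ keys that detects one block of generated text and traces $\tilde O(c)$ blocks. Conversely, every black-box construction must try at least $c^{2/3}/7$ keys in order to trace, even if it chooses them adaptively and demands any polynomial amount of text.

The whole cost comes from texts that the zero-bit detector is allowed, but not required, to accept. If the detector rejects these texts, polylogarithmically many keys suffice for coalitions of every size.

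## 1 Introduction

A language model provider may want to recognize its model's outputs, and also to learn which account requested them. A *zero-bit* watermark does the first job. Cohen, Hoover, and Schoenbach [CHS25] showed that it can also do the second, even when users prompt adaptively and pool their outputs.

Their reduction marks each block of text under one key from a fixed pool, chosen according to the user's fingerprinting codeword. It works for any definition of a block and any notion of approximating one. It also preserves the original detection guarantee: one approximated block is enough to flag a text.

The price is the size of the pool. A lone block might carry any key, so the detector scans every document once per key. Giving each of $n$ users a private key costs $n$ scans. Using a fingerprinting code costs $\Omega(c^2)$ scans, by Tardos's lower bound on code length [Tar08]. We ask:

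> *How many zero-bit keys does it take to trace one of $c$ colluders?*

**Fewer keys than colluders.** Think of a key as a test applied to the set of users who use it. The test is negative if the set contains no colluder. It is positive if the set contains a colluder who contributed a lot of text. Otherwise nothing is promised, since a detector may respond to blocks that were edited beyond its guarantee.

Split the users into $c/t$ random buckets, with one key for each, and repeat this a few times. If few buckets test positive, a prolific colluder stands out, because their bucket is always positive. If many test positive, then buckets chosen in advance are often positive too. Such a bucket holds only about $t$ colluders, so a fingerprinting code of length about $t^2$, planted in that bucket, finds one of them. The total $c/t+t^2$ is smallest near $t=c^{1/3}$.

This argument requires that a detector cannot tell whether a code was planted in its bucket. We derive this from undetectability: the holder of one key cannot see marks made under other keys.

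**The exponent is tight.** Suppose a key tests positive with a probability that rises smoothly from 0 to 1 as the number of colluders using it goes from 0 to about $\sqrt K$. Then $K$ tests cannot single out any one colluder. The negative tests involve only $O(K^{3/2})$ colluders in total. If $c$ is larger than that, one of the others can supply all the text without changing any outcome. We build a secure zero-bit scheme, relative to an oracle, against which this attack can be carried out.

### 1.1 Our contributions

1. We construct a multi-user watermark with $\tilde O(c^{2/3})$ keys from any undetectable, sound, adaptively robust zero-bit watermark. Even when all $n$ users may collude, it needs only $\tilde O(n^{2/3})$ keys.
2. We prove a matching black-box lower bound. It places no restriction on how a construction marks its text.
3. We show that the dependence on $c$ disappears for *exact* detectors, which accept only when robustness obliges them to.

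| Scheme | Keys | Blocks needed to trace |
|---|---|---|
| One key per user | $n$ | $1$ |
| [CHS25] | $\tilde\Theta(c^2)$ | $\tilde O(c^2)$ |
| Theorem 4.2 | $\tilde O(c^{2/3})$ | $\tilde O(c)$ |
| Any black-box scheme (Theorem 5.4) | at least $c^{2/3}/7$ | any polynomial |
| Exact detectors (Theorem 6.2) | $\tilde O(1)$ | $\tilde O(c)$ |

### 1.2 Related work

The closest work is [CHS25]. We use its definitions, its generation loop, and its hybrid arguments. We know of no later reduction from zero-bit watermarks that resists collusion with a smaller pool, and of no earlier lower bound of this kind. Appendix D of [CHS25] observes that an adversary may be able to un-erase parts of an embedded message, and regards this as a weak power. Sections 5 and 6 show that it accounts for the difference between $\tilde O(1)$ keys and $c^{2/3}$.

Undetectable watermarks are due to [CGZ24]. That scheme meets our assumptions, given one-way functions [CHS25, Appendix A]. Multi-bit pseudorandom codes [CG24, AACDG25] can embed a whole identity under one key. They tolerate particular kinds of edits and are not reductions from an arbitrary zero-bit watermark, so our lower bound does not apply to them. Li et al. [LGF+26] determine the length of text needed for attribution with one key per user and no collusion. Our exact detectors are a special case of the robust and unforgeable watermarks defined in [LSS26].

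Several techniques are borrowed. Our tables are the random hashing designs of traitor tracing [CFN94] and group testing; see [MF11, Laa13] for links between these subjects. Shuffling positions that a coalition cannot tell apart goes back to [BS98]. The smooth threshold and the change of measure in Section 5 are modeled on the lower bound of [Tar08], and reflect the conflict between tracing and differential privacy [BUV14]. Section 6 uses geometric subsampling, as in streaming algorithms [IW05].

### 1.3 Outline

Section 2 recalls the definitions. Section 3 describes a general template and what the zero-bit guarantees imply about it. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats exact detectors.

## 2 Preliminaries

### 2.1 Notation

The security parameter is $\lambda$, which we take to be sufficiently large. The users are $[n]$, and $1<c\le n\le\mathrm{poly}(\lambda)$. Efficient adversaries may be non-uniform. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\mathsf{negl}(\lambda)$. We ignore the negligible errors caused by sampling with finite precision.

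Fix an integer statistical parameter $\sigma=\omega(\log\lambda)$ with $\sigma\le\mathrm{poly}(\lambda)$, for example $\sigma=\lceil\ln^2\lambda\rceil$. A union of polynomially many events of probability $e^{-\sigma}$ is then negligible. Tildes hide factors polynomial in $\sigma$.

We use two Chernoff bounds for a sum $X$ of independent indicators. If $\mathbb E X\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$. If $\mathbb E X\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$.

### 2.2 Watermarks for language models

These definitions follow [CHS25]. A language model $\mathsf{Model}$ maps a prompt $Q$ to a random generation of polynomially bounded length, ending in a termination token. It is *prefix-specifiable*: the prompt $Q\|T$ samples the continuation of a response to $Q$ that begins with $T$.

An efficient predicate says which nonempty strings are *blocks* with respect to a prompt. A generation is parsed by repeatedly removing its shortest prefix that is a block and appending that prefix to the prompt. An efficient relation $\hat\beta\bumpeq\beta$ says when $\hat\beta$ *approximates* $\beta$. Given prompts, their generations, and a text $\hat T$, the condition $R_k$ holds if at least $k$ blocks of the generations are approximated by substrings of $\hat T$.

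**Definition 2.1 (Admissible zero-bit schemes).** A scheme $\mathcal W'=(\mathsf{KeyGen}',\mathsf{Wat}',\mathsf{Detect}')$ is *admissible* if the following hold for a random key $\kappa$.

- *Undetectability.* The oracles $\mathsf{Wat}'_\kappa$ and $\mathsf{Model}$ are computationally indistinguishable.
- *Soundness.* For every fixed text of polynomial length, $\mathsf{Detect}'_\kappa$ rejects w.o.p.
- *Adaptive $R_1$-robustness.* An efficient adversary with oracle $\mathsf{Wat}'_\kappa$ has negligible probability of producing a text that satisfies $R_1$ and is rejected.

A *multi-user* scheme consists of efficient, stateless algorithms $(\mathsf{KeyGen},\mathsf{Wat},\mathsf{Detect},\mathsf{Trace})$. Here $\mathsf{Wat}_{\mathsf{sk}}(u,Q)$ also takes a user, and $\mathsf{Trace}_{\mathsf{sk}}$ returns a set of users. Undetectability, soundness, and $R_1$-robust detection are defined as above, with the adversary choosing the user in each query. The scheme is *consistent* if $\mathsf{Trace}$ returns $\emptyset$ whenever $\mathsf{Detect}$ rejects.

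**Definition 2.2 (Robust tracing).** A multi-user scheme is *$R_k$-robustly traceable against $c$-collusions* if the following holds for every $C\subseteq[n]$ with $|C|\le c$. Let an efficient adversary query $\mathsf{Wat}_{\mathsf{sk}}$ as users in $C$ and output $\hat T$. Then w.o.p., either $R_k$ fails or $\emptyset\ne\mathsf{Trace}_{\mathsf{sk}}(\hat T)\subseteq C$.

### 2.3 Fingerprinting codes

Let $X$ be a binary matrix with a row $X_u$ for each user, and let $X_C$ denote the rows of a set $C$. A word $y$ is *feasible* for $X_C$ if, at every position, it agrees with some row of $X_C$.

**Theorem 2.3 ([Tar08, Theorems 1 and 2]; see also [SVCT06, Sections 2.2 and 3.2]).** For $c_0\ge7$, there is an efficiently samplable code $X$ of length $100c_0^2\sigma$, together with a tracing key and an efficient accusation rule, with the following properties. Let $C\subseteq[n]$, and let $y$ be any randomized function of $X_C$.

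1. Each user outside $C$ is accused on input $y$ with probability at most $e^{-\sigma}$.
2. If $1\le|C|\le c_0$, the probability that $y$ is feasible for $X_C$ and no member of $C$ is accused is at most $e^{-\sigma}$.

The first property needs neither feasibility nor a bound on $|C|$. The second is usually stated for strategies that are always feasible. Our form follows by replacing any infeasible $y$ with a row of $X_C$.

## 3 Key-pool watermarks

This section sets up the template shared by our constructions. Section 3.1 collects its basic properties, and Section 3.2 analyzes the tables from which we build our pools.

A *key-pool scheme* has a polynomial-size set of key indices, including a default index $0$. A secret random *design* $D$ gives each user $u$ a distribution $p_u$ on the indices. Any probability that we leave unassigned goes to index $0$.

```
KeyGen(1^λ):
  Sample the design D
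  For each index j:  κ_j ← KeyGen'(1^λ)

Wat(u, Q):
  T ← empty string
  Repeat:
    j ← p_u;  T' ← Wat'_{κ_j}(Q‖T)
    If T' has no block, or its first block is all of T':
      Return T‖T'
    T ← T‖(first block of T')

Detect(T̂):
  For each index j:  z_j ← Detect'_{κ_j}(T̂)
  Return 1 if some z_j = 1, and 0 otherwise

Trace(T̂):
  Compute z as in Detect
  If z = 0:  Return ∅
  Return the users accused by D on input z
```

*Figure 1: The key-pool template. The generation loop is that of [CHS25].*

**Claim 3.1 (Key-pool schemes are undetectable, sound, and consistent).** If $\mathcal W'$ is admissible, every key-pool scheme has these three properties.

*Proof.* Replace $\mathsf{Wat}'$ by $\mathsf{Model}$, one key at a time. By prefix-specifiability, the resulting loop samples $\mathsf{Model}(Q)$. Soundness follows from a union bound over the keys, and consistency holds by construction. ∎

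### 3.1 What the tracer sees

Consider the experiment of Definition 2.2, for a coalition $C$ of any size. Key $j$ *fires* if $z_j=1$. An iteration of the loop is a *hit* if a substring of $\hat T$ approximates some block of that iteration's $T'$. Each block of a generation is the first block of its own iteration, so $R_k$ implies that there are at least $k$ hits.

For a fixed set $J$ of indices, *Hybrid $J$* is the experiment in which every call to $\mathsf{Wat}'$ with an index outside $J$ is replaced by a call to $\mathsf{Model}$. In Hybrid $\emptyset$, the hits are independent of the design. We may therefore sample the design, and the index of each iteration, after the hits are known.

**Lemma 3.2 (Properties of the experiment).** Let $\mathcal W'$ be admissible.

- **(a)** W.o.p., the key of every hit fires.
- **(b)** W.o.p., no key $j$ with $p_u(j)=0$ for all $u\in C$ fires.
- **(c)** The distribution of $z$ given $D$ depends only on $(p_u)_{u\in C}$. It is invariant under every permutation of the indices that preserves each $p_u$ with $u\in C$.
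- **(d)** Consider an efficiently decidable event determined by $D$, by the user, index, and hit status of each iteration, and by $(z_j)_{j\in J}$. Its probabilities in the real experiment and in Hybrid $J$ differ negligibly.

*Proof.* For (a), fix $j$. Simulate the experiment using a $\mathsf{Wat}'$ oracle for key $j$, and sample everything else. If key $j$ has a hit and does not fire, then $\hat T$ breaks adaptive $R_1$-robustness. For (b), the text $\hat T$ is independent of any unused key, so soundness applies. In both cases, take a union bound over $j$.

For (c), note that the interaction uses the design only to sample from $p_u$ for $u\in C$, and that the keys are independent and identically distributed.

For (d), replace the keys outside $J$ one at a time. The event does not involve their detectors, so a distinguisher can evaluate it with only oracle access to the key being replaced. ∎

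Taking $C=[n]$ in (a) shows that every key-pool scheme is $R_1$-robustly detectable.

### 3.2 Tables

Let $d=2048\sigma$.

**Definition 3.3 (Tables).** A *$(w,\gamma,\rho)$-table* has one key for each row $i\in[d]$ and bucket $b\in[w]$. Each user $u$ is *enrolled* with probability $\gamma$, and has a uniform bucket $b_i(u)$ in each row. All these choices are independent. An enrolled user puts probability $\rho/d$ on each key $(i,b_i(u))$.

A row is *sparse* if at most $w/32$ of its keys fire, and *dense* otherwise. The table *accuses* $u$ if the key $(i,b_i(u))$ fires in at least $d/4$ sparse rows.

In all our designs, a user's buckets are independent of the other users' distributions.

**Lemma 3.4 (Sparse tables find prolific users).** W.o.p., both of the following hold.

1. The table accuses nobody outside $C$.
2. If at least $d/2$ rows are sparse, the table accuses every enrolled user who has at least $4d/\rho$ hits.

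*Proof.* For $u\notin C$, the buckets of $u$ are independent of $z$, by Lemma 3.2(c). So $u$ is accused with probability at most
$$\binom d{d/4}32^{-d/4}\le(e/8)^{d/4}\le e^{-\sigma}.$$

Next, work in Hybrid $\emptyset$, and consider an enrolled user with at least $4d/\rho$ hits. The probability that some $d/4$ rows receive none of those hits is at most
$$\binom d{d/4}(1-\rho/4)^{4d/\rho}\le(4e^{-3})^{d/4}\le e^{-\sigma}.$$
By Lemma 3.2(d), w.o.p. every such user has hits in more than $3d/4$ rows in the real experiment too. By Lemma 3.2(a), the user's key fires in each of these rows. If $d/2$ rows are sparse, then at least $d/4$ of these rows are sparse. ∎

## 4 Tracing with $\tilde O(c^{2/3})$ keys

Section 4.1 gives the design. Section 4.2 shows that a table which is too dense to be useful can be replaced by one of the planted codes, and deduces the main theorem.

### 4.1 Constructing the pool

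Assume for now that $c\ge\sigma^2$. Set
$$t=\big\lfloor(c/\sigma^2)^{1/3}\big\rfloor,\qquad w=64\lceil c/t\rceil,\qquad L=100(8t)^2\sigma,$$
$$r=\lceil512\ln(512L)\rceil,\qquad \rho=\frac1{2(1+Lr)}.$$
The design has three parts.

- The **main table** is a $(w,1,\rho)$-table. Let $A_i$ be the set of users in bucket 1 of its row $i$.
- For each $i\in[d]$, the **planted code** $X^i$ is an independent code from Theorem 2.3 with $c_0=8t$. It has a key $(i,\ell,s)$ for each position $\ell\in[L]$ and repetition $s\in[r]$. User $u$ puts probability $\rho/d$ on this key if $u\in A_i$ and $X^i_u[\ell]=1$, and probability zero otherwise.
- The **sampled table** is an independent $(w,1/t,1/2)$-table. It handles texts to which many users each contribute a little.

The probability assigned by any user is at most $\rho+\rho Lr+1/2=1$.

To trace, set $y^i[\ell]=1$ if one of the $r$ keys $(i,\ell,s)$ fires, and $y^i[\ell]=0$ otherwise. Accuse everyone who is accused by either table, or by some code $X^i$ on input $y^i$.

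### 4.2 Robustness against collusions

**Lemma 4.1 (Dense tables activate a code).** Let $|C|\le c$. W.o.p., the codes accuse nobody outside $C$. Moreover, w.o.p., if more than $d/2$ rows of the main table are dense, then some code accuses a member of $C$.

*Proof.* Let $C_i=A_i\cap C$. Let $O_i$ be the set of positions at which every member of $C_i$ has a 1 in $X^i$. Call row $i$

- *live* if key $(i,1)$ of the main table fires;
- *overfull* if $|C_i|>8t$;
- *broken* if it is live and $y^i[\ell]=0$ for some $\ell\in O_i$.

We will find a live row that is neither overfull nor broken.

**Many rows are live.** Let $J$ consist of the keys of the main table. In Hybrid $J$, the design affects the interaction only through the buckets of that table. The buckets are uniform and the keys are independent and identically distributed. Hence the distribution of $(z_j)_{j\in J}$ is unchanged if we shuffle each row by an independent uniform permutation.

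Fix an outcome with more than $d/2$ dense rows and shuffle it. The dense rows stay dense. The rows are live independently, and each dense row is live with probability more than $1/32$. The expected number of live rows is thus at least $d/64$, and the number exceeds $d/128$ except with probability $e^{-d/512}$.

By Lemma 3.2(d), the same implication holds w.o.p. in the real experiment: if more than $d/2$ rows are dense, then more than $d/128$ are live. The rest of the proof takes place in the real experiment.

**Few rows are overfull.** We have $\mathbb E|C_i|\le c/w\le t/64$. By Markov's inequality, a row is overfull with probability at most $1/512$. The rows are independent, so fewer than $d/256$ are overfull, except with probability $e^{-d/1536}$.

**Few rows are broken.** Fix the design. Let $J_i$ consist of key $(i,1)$ of the main table and all keys $(i,\ell,s)$ with $\ell\in O_i$. Each key in $J_i$ is used with probability $\rho/d$ by every member of $C_i$, and is never used by other colluders. The sets $J_i$ are disjoint. By Lemma 3.2(c), we may shuffle $z$ independently and uniformly within each $J_i$ without changing its distribution.

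Fix $z$ before the shuffle, and let $f_i$ be the fraction of $J_i$ that fires. After the shuffle, row $i$ is live with probability $f_i$. For $\ell\in O_i$, all $r$ keys of position $\ell$ fail to fire with probability at most $(1-f_i)^r$. So row $i$ is broken with probability at most
$$\min\{f_i,\;L(1-f_i)^r\}\le1/512,$$
by the choice of $r$. The shuffles are independent, so fewer than $d/256$ rows are broken, except with probability $e^{-d/1536}$.

**Applying the codes.** Fix $i$, and condition on the whole design except $X^i$ and its tracing key. This determines $C_i$. By Lemma 3.2(c), the word $y^i$ is a randomized function of $X^i_{C_i}$. Theorem 2.3 and a union bound now show that, w.o.p., every code $X^i$ has two properties. It accuses nobody outside $C_i$. And it accuses a member of $C_i$ whenever $1\le|C_i|\le8t$ and $y^i$ is feasible for $X^i_{C_i}$.

Suppose that more than $d/2$ rows are dense. By the three counts above, some live row $i$ is neither overfull nor broken. Since it is live, Lemma 3.2(b) gives $C_i\ne\emptyset$. At positions where all of $C_i$ have a 0, the word $y^i$ has a 0, again by Lemma 3.2(b). At positions where all have a 1, it has a 1, because the row is not broken. So $y^i$ is feasible, and $X^i$ accuses a colluder. ∎

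**Theorem 4.2 ($\tilde O(c^{2/3})$ keys suffice).** Let $\mathcal W'$ be an admissible zero-bit scheme. There is a key-pool scheme with $O(c^{2/3}\sigma^{5/3})$ keys that is undetectable, sound, consistent, $R_1$-robustly detectable, and $R_k$-robustly traceable against $c$-collusions for $k=O(c\sigma^2)$.

*Proof.* Section 3 gives every property except tracing.

First let $c\ge\sigma^2$, and use the design of Section 4.1. Since $r=O(\sigma)$, the number of keys is
$$1+2dw+dLr=O(c\sigma/t+t^2\sigma^3)=O(c^{2/3}\sigma^{5/3}).$$
Set
$$k=8dc+t\sigma\cdot\frac{4d}\rho=O(c\sigma+t^3\sigma^4)=O(c\sigma^2).$$
By Lemmas 3.4 and 4.1, w.o.p. no innocent user is accused. If there are at least $k$ hits, then one of the following cases holds.

*Some user has at least $4d/\rho$ hits.* If at least $d/2$ rows of the main table are sparse, Lemma 3.4 shows that this user is accused. Otherwise, Lemma 4.1 shows that some colluder is accused.

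*At least $t\sigma$ users have at least $8d$ hits each.* In Hybrid $\emptyset$, the probability that this case holds and none of these users is enrolled in the sampled table is at most $(1-1/t)^{t\sigma}\le e^{-\sigma}$. By Lemma 3.2(d), this event is negligible in the real experiment as well. Also, at most $2\lceil c/t\rceil=w/32$ colluders are enrolled, except with probability $e^{-c/(3t)}\le e^{-\sigma^2/3}$. By Lemma 3.2(b), every row of the sampled table is then sparse. Lemma 3.4 yields an accusation.

Finally, let $c<\sigma^2$. Use a single $(32c,1,1)$-table and set $k=4dc$. Every row is sparse w.o.p., and $R_k$ gives some user $4d$ hits, so Lemma 3.4 applies. The number of keys is $O(c\sigma)=O(c^{2/3}\sigma^{5/3})$. ∎

The arguments against false accusation used neither $R_k$ nor the bound on $|C|$. A coalition that exceeds the bound may escape, but it cannot frame anyone.

## 5 A matching lower bound

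We give a random oracle relative to which an admissible zero-bit scheme exists, but tracing requires $\Omega(c^{2/3})$ of its keys. Section 5.1 defines the oracle, Section 5.2 describes the attack, and Section 5.3 analyzes it.

In this section, probabilities include the choice of the oracle, and every algorithm makes polynomially many calls of polynomial length. By a *black-box construction* we mean one that is secure relative to any such oracle whenever the zero-bit scheme is admissible. The reductions in [CHS25] and Section 4 use the scheme and the adversary only as subroutines, so they remain valid for the oracle below.

### 5.1 The oracle

Let $m=3\lambda$. On a prompt consisting of $j<m$ bits, the model outputs $m-j$ uniform bits and terminates. On any other prompt, it terminates at once. The blocks are the $m$-bit strings, with respect to the empty prompt only.

Keys are uniform in $\{0,1\}^\lambda$. A *label* is $\mathsf{copy}(\beta)$ for some $\beta\in\{0,1\}^m$, or $\mathsf{decoy}(\kappa)$ for some key $\kappa$, or $\mathsf{blank}$. Sample two uniformly random injections
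$$F:\{0,1\}^\lambda\times\{0,1\}^\lambda\to\{0,1\}^m,\qquad E:\{\text{labels}\}\times\{0,1\}^\lambda\to\{0,1\}^{2m}.$$
We call the values of $E$ *windows*. Key $\kappa$ *owns* the strings $F(\kappa,\omega)$, the copy labels of those strings, and the label $\mathsf{decoy}(\kappa)$. It also owns every window with one of those labels. Nothing has two owners.

For an integer $h\ge1$, define
$$g_h(N)=\begin{cases}N^2/(2h^2)&0\le N\le h,\\ 1-(2h-N)^2/(2h^2)&h\le N\le2h,\\ 1&N\ge2h.\end{cases}$$

All parties have access to the following four procedures.

- $\mathsf{Wat}'_\kappa$, on the empty prompt and with coins $\omega$, outputs $F(\kappa,\omega)$ and terminates. On other prompts it runs $\mathsf{Model}$.
- $\mathsf{Detect}'_\kappa(T)$ accepts if $\kappa$ owns a substring of $T$.
- For $\beta\in\{0,1\}^m$, the test $x\bumpeq\beta$ accepts if $x=\beta$ or if $x$ is a window labeled $\mathsf{copy}(\beta)$.
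- $\mathsf{Rewrite}(G;G_1,\dots,G_c;h)$ takes a list $G$ of $k$ blocks, and lists $G_u$ of at most $k$ blocks each, for any $k$ and $c$. It uses fresh internal randomness and works as follows.
  1. Start with the labels $\mathsf{copy}(\beta)$ for $\beta\in G$.
  2. For each key $\kappa$, let $N_\kappa$ be the number of lists among $G_1,\dots,G_c$ that contain a block owned by $\kappa$. Draw an independent bit $\xi_\kappa$ with mean $g_h(N_\kappa)$. If $\xi_\kappa=1$, add labels $\mathsf{decoy}(\kappa)$ until $\kappa$ owns exactly $k$ labels.
  3. Pad with blanks to $k+ck^2$ labels, and shuffle uniformly. Apply $E$ to each label with a fresh random nonce, and output the concatenation.

One can think of $\mathsf{Rewrite}$ as a paraphraser. A decoy triggers a detector without counting as an approximation of any block.

**Claim 5.1 ($\mathcal W'$ is admissible).** The scheme above is undetectable, sound, and adaptively $R_1$-robust.

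*Proof.* An approximation of a block has the same owner as the block, so robustness is perfect. For every fixed $F$ and $E$, at most $2|T|$ keys accept a text $T$. This gives soundness.

For undetectability, sample $F$ and $E$ lazily. Their ranges have density $O(2^{-\lambda})$, and random coins and nonces repeat with negligible probability. Up to a negligible statistical error, we may therefore treat each new value of $F$, and each window from $\mathsf{Rewrite}$, as a fresh uniform string. We may treat all other strings as lying outside the ranges.

In this simulation, $\mathsf{Model}$ and $\mathsf{Wat}'_\kappa$ both return fresh uniform blocks. The only difference is whether these blocks are recorded as owned by $\kappa$. That affects which copies $\kappa$ owns, and whether certain windows are blanks or decoys for $\kappa$. It does not affect the length of any output, the relation $\bumpeq$, or what any other key owns. So the two views coincide until the adversary makes a call with key $\kappa$. In the experiment with $\mathsf{Model}$, the view is independent of $\kappa$, so this has negligible probability. ∎

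### 5.2 The attack

Fix an undetectable multi-user scheme and a polynomially bounded $k\ge1$. Suppose that, on every input, $\mathsf{Trace}$ calls $\mathsf{Detect}'$ with at most $K\ge1$ distinct keys. Let $h=\lceil3\sqrt K\rceil$ and $g=g_h$.

For an *author* $a\in[c]$ and an index $v\in\{0,\dots,c\}\setminus\{a\}$, define **Attack $(a,v)$** as follows. The coalition is $[c]\setminus\{v\}$, so $v=0$ omits nobody. Each member $u$ submits the empty prompt $k$ times and collects the resulting blocks in a list $G_u$. An omitted user has an empty list. The adversary outputs
$$\hat T=\mathsf{Rewrite}(G_a;G_1,\dots,G_c;h).$$

By undetectability, w.o.p. each response consists of a block and the termination token. (If it does not, the adversary uses $0^m$ in its place.) Hence $R_k$ holds w.o.p.

Let $W=(F,E,\mathsf{sk})$. Because $\mathsf{Wat}$ is stateless, the blocks are independent given $W$. Let $\nu_\kappa$ be the number of output windows owned by $\kappa$. Then
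$$\nu_\kappa=\begin{cases}k&\text{if }\xi_\kappa=1,\\ \text{the number of blocks in }G_a\text{ owned by }\kappa&\text{if }\xi_\kappa=0.\end{cases}\tag{1}$$

**Lemma 5.2 (The tracer learns only counts).** There is a randomized algorithm $\mathcal T$, which does not depend on $(a,v)$, with the following property. It receives $W$, adaptively asks for $\nu_\kappa$ at no more than $K$ distinct keys, and outputs a set $S$. In every Attack $(a,v)$, the distribution of $S$ is negligibly far from that of $\mathsf{Trace}_{\mathsf{sk}}(\hat T)$.

*Proof.* The windows of $\hat T$ are values of $E$ at fresh random nonces, and w.o.p. no other call evaluates $E$ at these nonces. By lazy sampling, we may replace them with independent uniform strings that the oracle treats as having the same labels.

The algorithm $\mathcal T$ samples these strings and runs $\mathsf{Trace}$ on their concatenation. When $\mathsf{Trace}$ first calls $\mathsf{Detect}'$ with a key $\kappa$, the algorithm asks for $\nu_\kappa$. It assigns owner $\kappa$ to a uniform set of $\nu_\kappa$ windows among those not yet assigned. It answers all calls using $F$, $E$, and this assignment, and reports that the windows of $\hat T$ approximate nothing. Since $\mathsf{Rewrite}$ shuffles uniformly, the simulation is faithful until $\mathsf{Trace}$ tests $x\bumpeq\beta$ for some $\beta\in G_a$. We bound the probability of such a test in the simulation.

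Fix one position in $G_a$. Let $\beta$ be the block there, and let $\mu_W$ be its distribution given $W$. Two responses to user $a$ collide with probability $\mathbb E_W\sum_x\mu_W(x)^2$, which is negligible by undetectability. Therefore
$$\mathbb E_W\max_x\mu_W(x)\le\Big(\mathbb E_W\sum_x\mu_W(x)^2\Big)^{1/2}=\mathsf{negl}(\lambda).$$

Write $\xi_\kappa=\mathbf 1[U_\kappa<g(N_\kappa)]$ for independent uniform $U_\kappa\in[0,1)$. Fix $W$, all the $U_\kappa$, all the other blocks, and the coins of $\mathcal T$. Then $\nu_\kappa$ depends on $\beta$ only through whether $\kappa$ owns $\beta$. Since $\beta$ has at most one owner, $\mathcal T$ has at most $K+1$ possible runs. These runs test polynomially many strings in total, and $\beta$ is among them with probability at most $\mathrm{poly}(\lambda)\max_x\mu_W(x)$. Average over $W$ and take a union bound over the $k$ positions. ∎

### 5.3 Hiding the author

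We now consider experiments with no author. In experiment $P_0$, sample $W$ and all $c$ lists. Run $\mathcal T$, answering each key $\kappa$ with $k\xi_\kappa$, where $\xi_\kappa$ is an independent bit with mean $g(N_\kappa)$.

For $v\in[c]$, experiment $P_v$ is the same, except that the mean of $\xi_\kappa$ is computed without counting the list $G_v$. That list is still sampled. From here on, $N_\kappa$ always denotes the count over all $c$ lists.

A *transcript* consists of $W$, the lists, the coins of $\mathcal T$, and the answers. It determines the output $S$. We need two properties of transcripts.

- User $a$ is *hidden* if $\xi_\kappa=1$ for every queried key that owns a block of $G_a$.
- The transcript is *quiet* if $\xi_\kappa=0$ for every queried key with $N_\kappa=1$.

Couple $P_v$ with Attack $(a,v)$ by using the same $W$, lists, coins, and bits $\xi_\kappa$. If $a$ is hidden in the run of $P_v$, then by (1) and induction on the queries, $\mathcal T$ gets the same answers in both runs. With Lemma 5.2, this gives
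$$\Pr_{\text{Attack }(a,v)}[\mathsf{Trace}_{\mathsf{sk}}(\hat T)\in\mathcal S]\ \ge\ P_v[a\text{ is hidden and }S\in\mathcal S]-\mathsf{negl}(\lambda)\tag{2}$$
for every family $\mathcal S$ of sets of users.

**Lemma 5.3 (Removing one list changes little).** For every $v\in[c]$ and every set $\mathcal E$ of quiet transcripts, $P_v[\mathcal E]\ge P_0[\mathcal E]^2/e$.

*Proof.* By the Cauchy–Schwarz inequality, it suffices to show that
$$\sum_{\tau\text{ quiet}}\frac{P_0(\tau)^2}{P_v(\tau)}\le e,\tag{3}$$
where terms with zero numerator are omitted. Everything except the answers has the same distribution in both experiments. Fix those values and the answers so far. They determine the next key $\kappa$.

Let $p$ and $p'$ be the distributions of $\xi_\kappa$ in $P_0$ and $P_v$. Let $Z$ be the sum of $p(\xi)^2/p'(\xi)$ over the values $\xi$ that keep the transcript quiet. We claim that $Z\le1+9/h^2$.

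If $p=p'$, then $Z\le1$. Otherwise the means are $g(N)$ and $g(N-1)$, where $N=N_\kappa$ satisfies $1\le N\le2h$. If $N=1$, only $\xi=0$ is allowed, and $Z=(1-g(1))^2\le1$. If $N\ge2$, let $j=\min\{N-1,\,2h-N+1\}$, so that $1\le j\le h$. The definition of $g$ gives
$$g(N)-g(N-1)\le\frac{2j+1}{2h^2}\le\frac{3j}{2h^2},\qquad g(N-1)\big(1-g(N-1)\big)\ge\frac{j^2}{4h^2}.$$
Hence
$$Z=1+\frac{(g(N)-g(N-1))^2}{g(N-1)(1-g(N-1))}\le1+\frac9{h^2}.$$

Summing over the answers from last to first bounds the left side of (3) by $(1+9/h^2)^K\le e$. ∎

**Theorem 5.4 ($\Omega(c^{2/3})$ keys are necessary).** Relative to the oracle of Section 5.1, let $\mathcal W$ be an undetectable multi-user scheme that is $R_k$-robustly traceable against $c$-collusions, for some polynomially bounded $k\ge1$. Suppose that, on every input, $\mathsf{Trace}$ calls $\mathsf{Detect}'$ with at most $K\ge1$ distinct keys. Then $K\ge c^{2/3}/7$ for all sufficiently large $\lambda$.

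*Proof.* Suppose that $K<c^{2/3}/7$ for infinitely many $\lambda$, and consider only those $\lambda$. Since $h\le4\sqrt K$, we have $2hK\le8K^{3/2}<c/2$.

Work in $P_0$. A queried key with $\xi_\kappa=0$ has $N_\kappa\le2h-1$. So the number of hidden users is always at least
$$c-K(2h-1)\ge c/2+1.$$
In particular, some user is always hidden. Apply robust tracing and (2) to each Attack $(a,0)$, and sum over $a$. This shows that $P_0[S\cap[c]=\emptyset]$ is negligible. Also, the transcript is quiet except with probability $Kg(1)\le1/18$.

For distinct $a,v\in[c]$, let $\mathcal E_{a,v}$ be the event that the transcript is quiet, $a$ is hidden, and $v\in S$. A quiet transcript with $S\cap[c]\ne\emptyset$ belongs to at least $c/2$ of these events. Therefore
$$\sum_{a\ne v}P_0[\mathcal E_{a,v}]\ge\Big(\frac{17}{18}-\mathsf{negl}(\lambda)\Big)\frac c2\ge\frac c3.$$
So some pair has $P_0[\mathcal E_{a,v}]\ge1/(3c)$. By Lemma 5.3, $P_v[\mathcal E_{a,v}]\ge1/(25c^2)$.

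By (2), Attack $(a,v)$ causes $\mathsf{Trace}$ to accuse $v$ with probability at least $1/(25c^2)-\mathsf{negl}(\lambda)$. But $v$ is not in that coalition, and $R_k$ holds w.o.p. This contradicts robust tracing. ∎

The theorem counts only the keys tried on one text. It allows an exponentially large pool, adaptive choices of keys, and polynomially many calls on substrings under each key.

## 6 Watermarking with exact detectors

The attack of Section 5 relies on decoys. Section 6.1 shows that without them the number of keys need not grow with $c$. Section 6.2 discusses the limits of our results.

### 6.1 Polylogarithmically many keys

**Definition 6.1 (Exact detectors).** An admissible scheme is *exact* if every efficient adversary with oracle $\mathsf{Wat}'_\kappa$ has negligible probability of producing a text that is accepted and does not satisfy $R_1$.

For example, the scheme of Section 5.1 becomes exact if step 2 of $\mathsf{Rewrite}$ is deleted. We do not claim that existing schemes are exact.

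**Theorem 6.2 (Exact detectors need few keys).** If $\mathcal W'$ is exact, there is a key-pool scheme with $O(\sigma^6)$ keys that, simultaneously for every $c\le n$, is $R_k$-robustly traceable against $c$-collusions with $k=16d\sigma c=O(c\sigma^2)$.

*Proof.* Let $w=2048d\sigma^2$ and $\rho_y=2^{-y}/(2\sigma)$. For each pair of integers $0\le x,y<\sigma$, use an independent $(w,2^{-x},\rho_y)$-table. Accuse everyone who is accused by some table. Each user assigns probability at most $\sigma\sum_y\rho_y\le1$, and there are $1+\sigma^2dw=O(\sigma^6)$ keys. Lemma 3.4 rules out false accusations.

Work in Hybrid $\emptyset$, and fix the hits. Suppose their number is $H\ge k$. Both $H$ and $n$ are polynomially bounded, so both are less than $2^\sigma$.

Say that a user has *level* $y\ge0$ if their number of hits lies in $[8d\sigma2^y,\,16d\sigma2^y)$. The lower endpoint equals $4d/\rho_y$. Users with no level account for at most $H/2$ hits, so some level $y<\sigma$ accounts for at least $H/(2\sigma)$. If this level has $q$ users, then
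$$H\le32d\sigma^2q\,2^y.$$

Let $x\ge0$ be the least integer with $2^{-x}q<2\sigma$. Then $x<\sigma$, and either $x=0$ or $2^{-x}q\ge\sigma$. In both cases, some user of level $y$ is enrolled in table $(x,y)$, except with probability $e^{-\sigma}$.

Call a user *active* in a table if one of their hits uses a key of that table. Users are active in table $(x,y)$ independently, and the expected number of active users is at most
$$2^{-x}\rho_yH\le16d\sigma\cdot2^{-x}q\le32d\sigma^2.$$
So w.o.p. at most $64d\sigma^2=w/32$ users are active.

Thus w.o.p., if there are at least $k$ hits, then some table $(x,y)$ has at most $w/32$ active users and has an enrolled user with at least $4d/\rho_y$ hits. By Lemma 3.2(d), the same holds in the real experiment.

By exactness and the reduction in Lemma 3.2(a), w.o.p. only the keys of hits fire. Each active user accounts for at most one such key per row, so every row of that table is sparse. Lemma 3.4 yields an accusation. ∎

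### 6.2 Can we do better?

Theorems 4.2 and 5.4 differ by a factor of $O(\sigma^{5/3})$, and we do not know the right power of $\sigma$. Our constants are large, so the improvement is asymptotic. As in [CHS25], tracing examines every user after the detectors have run.

The lower bound concerns reductions that work for every admissible scheme. Its attack produces a long text, most of which approximates nothing. A particular watermark, or a definition that requires approximations to fill much of the text, may permit fewer keys.

Finally, a planted code accuses a member of the coalition, as Definition 2.2 requires. That member need not be one whose blocks were approximated.
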